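\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,geometry}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}
\DeclareMathOperator{\E}{E}
\newcommand{\ind}{\mathbf 1}

\title{A two-by-two table proof of identification in the test-negative design under equi-confounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The test-negative design (TND) measures vaccine effectiveness using only people who were tested for an illness. Boyer, Li, Shi and Tchetgen Tchetgen proved that, under odds ratio equi-confounding, the marginal causal risk ratio among the vaccinated is identified by an outcome-modeling formula and by a weighting formula, both in a cohort and in a TND. We give a shorter proof of this theorem under the same assumptions and for arbitrary covariates. Within a covariate stratum, the assumptions describe a two-by-two table with three observed cells $b,c,d$ and a missing cell equal to $bc/d$. The two formulas are the two factorizations $c\,(b/d)$ and $b\,(c/d)$, and test-negative sampling only rescales the table. The proof needs no odds ratio likelihood, normalizing constant or extended propensity score. The same table also explains double robustness.
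\end{abstract}

\section*{Introduction}

A test-negative study enrolls symptomatic patients who present for testing, and compares vaccine uptake between those who do and do not have the target infection \cite{jackson}. Formal causal accounts of the design usually assume that, given covariates, test-negative illness is unassociated with vaccination in the population studied \cite{schnitzer,andrews,liu}. Boyer et al.\ \cite{boyer} allowed unmeasured confounding instead, provided that it has the same strength for both kinds of illness. Their main theorem, Propositions 1 and 2 of that article, gives four identifying expressions for the risk ratio among the vaccinated.

Theirs is the only proof of the theorem known to us, and it has a separate calculation for each expression. The outcome-modeling formula is derived from an odds ratio parameterization of the counterfactual likelihood, taken from universal difference-in-differences \cite{udid}. The weighting formula is derived from a propensity score that conditions on a potential outcome. Two further calculations carry these formulas over to the tested population.

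Here we obtain all four expressions from one identity. The device is to use the \emph{joint} probabilities of vaccination and outcome given covariates. Vaccination and outcome then play symmetric roles, and the two formulas have a single proof.

The ingredients are not new. Boyer et al.\ already observe that the untested category cancels from their assumption, and they use this to treat the conditional risk ratio. The quantity $bc/d$ is the expected number of exposed cases in Miettinen's standardized morbidity ratio for case-control data \cite{miettinen}. It is also the missing cell in stratified capture--recapture \cite{sekar,das}. Reference outcomes unaffected by exposure have been used in a similar way in mortality studies \cite{wang,richardson}, and the cancellation of sampling fractions goes back to Cornfield \cite{cornfield}. Our contribution is to show that this classical table calculation proves the whole marginal theorem. No cited result is used in the proofs.

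\section*{Setup and observed data}

We keep the notation of \cite{boyer}. An individual has covariates $X$, which need not be discrete, and a vaccination indicator $V\in\{0,1\}$. The outcome $Y$ equals $2$ after a positive test, $1$ after a negative test and $0$ if no test is taken. Its potential value under $V=v$ is $Y^v$. A cohort study samples the law of $(X,V,Y)$. A TND samples that law conditional on $S=1$, where $S=\ind(Y\neq0)$.

Define four functions of $X$ by
\begin{align*}
a&=\Pr[V=1,Y=2\mid X], & c&=\Pr[V=1,Y=1\mid X],\\
b&=\Pr[V=0,Y=2\mid X], & d&=\Pr[V=0,Y=1\mid X].
\end{align*}
Statements about functions of $X$ are meant almost surely.

\section*{Causal estimand}

The target is the risk ratio among the vaccinated,
\begin{equation}\label{eq:target}
\Psi\equiv\frac{\Pr[Y^1=2\mid V=1]}{\Pr[Y^0=2\mid V=1]}
=\frac{\Pr[V=1,Y^1=2]}{\Pr[V=1,Y^0=2]},
\end{equation}
and vaccine effectiveness is $1-\Psi$. For $\Psi$ to be defined, the last denominator must be positive. That denominator equals $\E[a_0]$, where
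\[
a_0=\Pr[V=1,Y^0=2\mid X]
\]
is the counterfactual counterpart of $a$.

\section*{Illustrative example}

Fix a stratum and classify its members by actual vaccination status and by the outcome they would have without vaccination. If the vaccine leaves the risk of test-negative illness unchanged, then three of the four relevant cells are observed:
\[
\begin{array}{ccc}
\toprule
 & Y^0=2 & Y^0=1\\
\midrule
V=1 & a_0 & c\\
V=0 & b & d\\
\bottomrule
\end{array}
\]
Equi-confounding says that the rows are proportional, so $a_0=bc/d$.

Suppose that, per thousand people, there are $40$ unvaccinated cases, $30$ vaccinated controls and $60$ unvaccinated controls. Reading across the table, each vaccinated control stands for $40/60$ of a counterfactual case. This is outcome modeling. Reading upward, each unvaccinated case stands for $30/60$ of a counterfactual case. This is inverse probability weighting. Either reading fills the missing cell with $20$. If $8$ vaccinated cases are observed, the risk ratio is $8/20$. The number of untested people never enters.

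\section*{Identification}

\subsection*{Identifiability conditions}

The assumptions are those of \cite{boyer}.
\begin{enumerate}[label=(A\arabic*)]
\item \textit{Consistency.} $Y=Y^v$ on the event $V=v$, for $v=0,1$.
\item \textit{No effect on test-negative illness in the vaccinated.}
\[\Pr[Y^0=1\mid V=1,X]=\Pr[Y^1=1\mid V=1,X].\]
\item \textit{Odds ratio equi-confounding.} $OR_2(X)=OR_1(X)$, where
\[
OR_y(X)=\frac{\Pr[Y^0=y\mid V=1,X]\,\Pr[Y^0=0\mid V=0,X]}
{\Pr[Y^0=0\mid V=1,X]\,\Pr[Y^0=y\mid V=0,X]}.
\]
\item \textit{Overlap.} Up to null sets, the supports $\mathcal S_y(v)=\{x:\Pr[V=v,Y^0=y\mid X=x]>0\}$ satisfy $\mathcal S_2(1)\subseteq\mathcal S_2(0)$ and $\mathcal S_2(v)\subseteq\mathcal S_1(v)$ for $v=0,1$.
\end{enumerate}

We spell out two conventions that are implicit in \cite{boyer}. First, wherever (A3) is applied, its reference level $Y^0=0$ has positive probability in both vaccination groups. The original proof divides by these probabilities, and eAppendix 2 shows that the theorem is false without this convention. We apply (A3) only where $b>0$ and $\Pr[V=1\mid X]>0$. Second, the weights in the formulas below are undefined exactly where $d=0$. There we set them, and the ratios $b/d$, $c/d$ and $bc/d$, equal to zero.

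\subsection*{Identification in a cohort}

\begin{proposition}[{\cite[Proposition 1]{boyer}}]\label{prop1}
Under (A1)--(A4), $\Psi$ equals both
\begin{equation}\label{eq:om}
\Psi_{om}\equiv\frac{\E[V\ind(Y=2)]}
{\E\left[V\ind(Y=1)\dfrac{\Pr[Y=2\mid V=0,X]}{\Pr[Y=1\mid V=0,X]}\right]}
\end{equation}
and
\begin{equation}\label{eq:ipw}
\Psi_{ipw}\equiv\frac{\E[V\ind(Y=2)]}
{\E\left[(1-V)\ind(Y=2)\dfrac{\Pr[V=1\mid Y=1,X]}{\Pr[V=0\mid Y=1,X]}\right]}.
\end{equation}
\end{proposition}
\begin{proof}
See eAppendix 1.
\end{proof}

\begin{remark}
The proof shows that $a_0=bc/d$. Wherever $a_0>0$, the conditional risk ratio among the vaccinated, $a/a_0$, is therefore the usual odds ratio $ad/(bc)$.
\end{remark}

\subsection*{Identification under test-negative sampling}

\begin{proposition}[{\cite[Proposition 2]{boyer}}]\label{prop2}
If $\Pr[S=1]>0$, then $\Psi_{om}$ and $\Psi_{ipw}$ equal, respectively,
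\begin{equation}\label{eq:omstar}
\Psi^*_{om}\equiv\frac{\E[V\ind(Y=2)\mid S=1]}
{\E\left[V\ind(Y=1)\dfrac{\Pr[Y=2\mid S=1,V=0,X]}{\Pr[Y=1\mid S=1,V=0,X]}\,\middle|\,S=1\right]}
\end{equation}
and
\begin{equation}\label{eq:ipwstar}
\Psi^*_{ipw}\equiv\frac{\E[V\ind(Y=2)\mid S=1]}
{\E\left[(1-V)\ind(Y=2)\dfrac{\Pr[V=1\mid S=1,Y=1,X]}{\Pr[V=0\mid S=1,Y=1,X]}\,\middle|\,S=1\right]}.
\end{equation}
Under (A1)--(A4), all four expressions thus equal $\Psi$.
\end{proposition}
\begin{proof}
See eAppendix 1.
\end{proof}

\section*{Estimation}

This section is not needed for the main theorem, but it follows from the same table. Write $Y^*=\ind(Y=2)$, $r=b/d$ and $w=c/d$. In the TND population, given $X$, $r$ is the odds of a positive test among the unvaccinated and $w$ is the odds of vaccination among controls. For working versions $r^\dagger(X)$ and $w^\dagger(X)$ of these odds, put
\[
H=V(1-Y^*)\,r^\dagger+(1-V)Y^*\,w^\dagger-(1-V)(1-Y^*)\,r^\dagger w^\dagger .
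\]

\begin{proposition}\label{prop3}
Assume (A1)--(A4) and $d>0$. Let $r^\dagger,w^\dagger$ be finite and nonnegative, and suppose that $r^\dagger=r$ or $w^\dagger=w$.
\begin{enumerate}[label=\upshape(\roman*)]
\item If $\E[\,|H|\mid S=1]<\infty$, then $\Psi=\E[VY^*\mid S=1]/\E[H\mid S=1]$.
\item Let $\mu^\dagger=r^\dagger/(1+r^\dagger)$ and $\pi^\dagger=w^\dagger/(1+w^\dagger)$. Wherever $abc>0$, the log odds ratio $\phi=\log\{ad/(bc)\}$ satisfies
\[
\E\big[(V-\pi^\dagger)\,e^{-\phi VY^*}(Y^*-\mu^\dagger)\bigm| S=1,X\big]=0 .
\]
\end{enumerate}
\end{proposition}
\begin{proof}
See eAppendix 3.
\end{proof}

Part (ii) is the moment condition of Tchetgen Tchetgen, Robins and Rotnitzky \cite{trr}, on which the doubly robust estimator of \cite{boyer} rests. Part (i) is a doubly robust expression in closed form that requires no model for $\phi$. It reduces to \eqref{eq:omstar} at $(r^\dagger,w^\dagger)=(r,0)$ and to \eqref{eq:ipwstar} at $(0,w)$. Augmentation of this kind is standard \cite{rsr} and has a close analogue in capture--recapture \cite{das}, so we claim no priority for it. Both parts are population identities; we do not treat large-sample inference.

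\section*{Discussion}

The identification theorem of Boyer et al.\ follows from the equation $a_0=bc/d$ and one use of iterated expectations. Three features of the original argument disappear. There is no counterfactual likelihood to parameterize and normalize, because only one cell is needed. There is no second derivation through the extended propensity score, because transposing the table exchanges the two formulas. Finally, the formulas need not be transferred to the TND one at a time, because sampling multiplies every cell by the same factor.

No generality is lost. The proof allows effect heterogeneity, common outcomes, unbounded weights and strata with empty cells. It also shows that one part of (A4), the inclusion $\mathcal S_2(1)\subseteq\mathcal S_1(1)$, is never needed. Whether equi-confounding is credible in a given study is a separate question, for which we refer to \cite{boyer}.

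\section*{eAppendix 1\quad Proofs of the identification results}

\subsection*{1.1\quad Proof of Proposition \ref{prop1}}

\begin{proof}
Given $X$, the cells $(V,Y^0)=(0,2)$ and $(0,1)$ have probabilities $b$ and $d$ by (A1), and the cell $(1,1)$ has probability $c$ by (A2) and (A1). We claim that
\begin{equation}\label{eq:cell}
a_0=bc/d .
\end{equation}
Both sides vanish if $\Pr[V=1\mid X]=0$, and by (A4) also if $b=0$. Otherwise $d>0$ by (A4), and (A3) reads
\[
\kappa\,\frac{a_0}{b}=\kappa\,\frac{c}{d},
\qquad\text{where }\kappa=\frac{\Pr[V=0,Y^0=0\mid X]}{\Pr[V=1,Y^0=0\mid X]}\in(0,\infty).
\]
This proves \eqref{eq:cell}.

The weights in \eqref{eq:om} and \eqref{eq:ipw} are $b/d$ and $c/d$. The indicators they multiply have conditional means $c$ and $b$ given $X$. All terms are nonnegative, so iterated expectations and \eqref{eq:cell} show that both denominators equal
\[
\E[bc/d]=\E[a_0]=\Pr[V=1,Y^0=2].
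\]
By (A1), the common numerator is $\Pr[V=1,Y^1=2]$. Both ratios are therefore \eqref{eq:target}.
\end{proof}

\subsection*{1.2\quad Proof of Proposition \ref{prop2}}

\begin{proof}
Conditioning on $S=1$ divides each of $a,b,c,d$ by $\Pr[S=1\mid X]$, which is positive almost surely on $\{S=1\}$. Hence the weights in \eqref{eq:omstar} and \eqref{eq:ipwstar} are still $b/d$ and $c/d$. Every integrand in \eqref{eq:om} and \eqref{eq:ipw} vanishes when $S=0$, so conditioning on $S=1$ divides each expectation by $\Pr[S=1]$. The ratios are unchanged.
\end{proof}

\section*{eAppendix 2\quad The reference level must have positive probability}

If $\Pr[Y^0=0\mid V=1,X]=0$, the odds ratios in (A3) are undefined. If instead $\Pr[Y^0=0\mid V=0,X]=0$, then (A3) can hold as the empty statement $0=0$, and identification fails.

For an example, take no covariates and $\Pr[V=1]=1/2$. For $0<t<3/4$, assign the following probabilities to the outcome levels $(0,1,2)$:
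\[
Y^0\mid V=0:\ \big(0,\tfrac12,\tfrac12\big),\qquad
Y^0\mid V=1:\ \big(\tfrac34-t,\tfrac14,t\big),\qquad
Y^1\mid V=v:\ \big(\tfrac12,\tfrac14,\tfrac14\big).
\]
Let $Y^0$ and $Y^1$ be independent given $V$, and set $Y=Y^V$. Then (A1), (A2) and (A4) hold, and $OR_1=OR_2=0$. The law of $(V,Y)$ does not depend on $t$, yet $\Psi=1/(4t)$. The first convention therefore cannot be dropped from the theorem.

\section*{eAppendix 3\quad Proof of double robustness}

\begin{proof}[Proof of Proposition \ref{prop3}]
Since $b=dr$, $c=dw$ and, by \eqref{eq:cell}, $a_0=drw$, we have
\[
\Delta\equiv a_0-c\,r^\dagger-b\,w^\dagger+d\,r^\dagger w^\dagger
=d\,(r-r^\dagger)(w-w^\dagger)=0 .
\]
For (i), summing over the cells gives $\E[SH\mid X]=a_0-\Delta=a_0$. Thus
\[
\frac{\E[VY^*\mid S=1]}{\E[H\mid S=1]}=\frac{\E[VY^*]}{\E[SH]}
=\frac{\Pr[V=1,Y^1=2]}{\E[a_0]}=\Psi .
\]
For (ii), note that $ae^{-\phi}=bc/d=a_0$. Summing over the four cells, the conditional expectation is
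\[
\frac{a_0(1-\pi^\dagger)(1-\mu^\dagger)-c(1-\pi^\dagger)\mu^\dagger-b\,\pi^\dagger(1-\mu^\dagger)+d\,\pi^\dagger\mu^\dagger}{a+b+c+d}.
\]
Its numerator is $(1-\pi^\dagger)(1-\mu^\dagger)\Delta=0$.
\end{proof}

\end{document}
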